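\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\bc}{\mathbb{C}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\tW}{\widetilde{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{On the Optimal Non-Ergodic Convergence Rate of Multi-Block ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) with $N\geq3$ blocks can diverge on convex problems. Lin, Ma and Zhang proved that if the last $N-1$ functions are strongly convex and the penalty parameter is below a bound of order $1/N^2$, then the squared residual of the $k$-th iterate is $o(1/k)$. We show that it is $o(1/k^2)$, and that the objective error and the constraint violation of the $k$-th iterate are $o(1/k)$. The algorithm is unchanged, no smoothness or rank condition is added, and the merely convex block may be in any position. The rates hold for every penalty parameter below the exact convergence threshold of the problem class. This range contains an explicit interval whose length has the optimal order $1/N$. We also give dimension-free non-asymptotic bounds. Examples show that the rates cannot be improved, and that the non-asymptotic residual bound fails if two of the functions are merely convex.
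\end{abstract}

\section{Introduction}

This paper concerns the separable convex program
\begin{equation}\label{prob}
\min\ f(x):=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\quad x_i\in\XCal_i,\ i=1,\ldots,N,
\end{equation}
with $A_i\in\br^{p\times n_i}$, $b\in\br^p$, closed convex sets $\XCal_i$ and closed convex functions $f_i$. For a penalty parameter $\gamma>0$, let
\[
\mathcal{L}_\gamma(x;\lambda):=f(x)-\Big\langle\lambda,\sum_iA_ix_i-b\Big\rangle+\frac\gamma2\Big\|\sum_iA_ix_i-b\Big\|^2 .
\]
The ADMM of \cite{GlMa,GaMe}, extended directly to $N$ blocks, computes for $k=1,2,\ldots$
\begin{equation}\label{admm}
\left\{\begin{array}{l}
x_i^{k}\in\argmin\limits_{x_i\in\XCal_i}\mathcal{L}_\gamma(x_1^{k},\ldots,x_{i-1}^{k},x_i,x_{i+1}^{k-1},\ldots,x_N^{k-1};\lambda^{k-1}),\quad i=1,\ldots,N,\\[8pt]
\lambda^{k}=\lambda^{k-1}-\gamma r^k,\quad\text{where } r^k:=\sum_iA_ix_i^k-b .
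\end{array}\right.
\end{equation}
The violation of the optimality conditions at the $k$-th iterate is controlled by the squared residual
\begin{equation}\label{Rk}
R_k:=\|r^k\|^2+\sum_{i=2}^N\|A_ix_i^k-A_ix_i^{k-1}\|^2 .
\end{equation}
Up to weights that depend only on $N$, this is the measure used in \cite{LMZ}.

The case $N=2$ is well understood. For general convex functions $R_k=o(1/k)$, and the exponent is sharp \cite{DY1}. If one function is strongly convex and $\gamma$ is small enough, Davis and Yin \cite{DY2} obtained the non-ergodic rate $o(1/k)$ for the objective error and for $\|r^k\|$. Zamani, Abbaszadehpeivasti and de Klerk \cite{ZAK} found exact $O(1/k)$ bounds, also for restricted $\gamma$. See \cite{LH} for recent sharp bounds on the related Douglas--Rachford method.

For $N\geq3$ the method may diverge \cite{CHYY}, even when $N=3$ and $A_3=I$ \cite{XW}. Han and Yuan \cite{HY} proved convergence for small $\gamma$ when every $f_i$ is strongly convex. Write $\sigma_i$ for the modulus of $f_i$ and $s_i:=\sigma_i/\|A_i\|^2$. Lin, Ma and Zhang \cite{LMZ} allowed $\sigma_1=0$. Under the condition
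\begin{equation}\label{lmz}
\gamma\leq\frac{2s_i}{(2N-i)(i-1)}\quad(2\leq i\leq N-1),\qquad \gamma\leq\frac{2s_N}{(N-2)(N+1)},
\end{equation}
they proved an $O(1/t)$ rate for the average of $t$ iterates, and $R_k=o(1/k)$. The latter gives $\|r^k\|=o(1/\sqrt{k})$. Later work weakened the hypotheses. One strongly convex function suffices for convergence when $N=3$ \cite{CHY,LST}. Tao and Yuan \cite{TY} obtained convergence and the ergodic $O(1/t)$ rate with $N-2$ strongly convex functions, matrices of full column rank, and a penalty bound of order $1/N$. Linear rates are known under additional smoothness and rank conditions \cite{LMZlin,TY}. To our knowledge, the rate $R_k=o(1/k)$ has not been improved under the hypotheses of \cite{LMZ}.

\medskip
{\bf Our contributions.} Suppose that $s_i>0$ for all $i$ except possibly one index $q$. Let $\gamma^*(s)$ be the supremum of the penalties for which $R_k\to0$ on all problems with parameters $s=(s_1,\ldots,s_N)$. Our main result, Theorem \ref{thm:main}, is that for \emph{every} $\gamma<\gamma^*(s)$,
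\[
R_k=o(1/k^2),\qquad \|r^k\|=o(1/k),\qquad |f(x^k)-f(x^*)|=o(1/k).
\]
The corresponding $O(\cdot)$ bounds hold uniformly over the class. Thus the bound on the number of iterations needed to reach $\sqrt{R_k}\leq\epsilon$ drops from $O(\epsilon^{-2})$ to $O(\epsilon^{-1})$. The ergodic rate of \cite{LMZ} extends to the same penalties. An explicit sufficient condition for $\gamma<\gamma^*(s)$ is
\begin{equation}\label{range}
\sum_{i\neq q}\frac{\gamma}{\gamma+s_i}<1 .
\end{equation}
Condition \eqref{lmz} forces $\gamma\leq s_i/(N-1)$ for $i\geq2$, so it implies \eqref{range} with $q=1$. For $N=3$ and $q=1$, \eqref{range} reads $\gamma<\sqrt{s_2s_3}$, in place of $\gamma\leq\frac12\min\{s_2,s_3\}$. For $N=2$ it holds for all $\gamma$.

The result is sharp in three respects. No rate holds on the class when $\gamma>\gamma^*(s)$, by definition. No prescribed sequence of smaller order can replace the $o(\cdot)$ terms. Finally, with two merely convex functions no uniform bound on $R_k$ is of smaller order than $1/k$.

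The main step of the proof bounds the sum of all future squared increments of $A_ix_i^k$ by a local average of the residuals. We derive this from the absence of periodic orbits, using the multipliers of Zames and Falb \cite{ZF}, which were brought to the analysis of optimization methods in \cite{LRP}. Kharitenko and Scherer \cite{KS} showed by duality that such multipliers are necessary for robust stability when all dimensions are allowed, and cycles built on roots of unity appear in \cite{GTD}. We use both ideas. Here the linear part has a pole on the unit circle and one block has no convexity margin, so we give a complete argument. The idea of gaining a power of $k$ by summing a descent inequality twice is taken from \cite{DY1,DY2}.

\medskip
{\bf Organization.} Section \ref{sec:pre} defines the problem class and records the optimality conditions. Section \ref{sec:stable} studies the penalties below $\gamma^*(s)$ and proves the key estimate. Sections \ref{sec:erg} and \ref{sec:nonerg} treat the ergodic and the non-ergodic rates, and Section \ref{sec:con} lists what remains open.

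\section{Preliminaries}\label{sec:pre}

Let $F_i$ be the sum of $f_i$ and the indicator function of $\XCal_i$. For $s\in[0,\infty)^N$, let $\PCal(s)$ be the class of problems \eqref{prob}, of arbitrary finite dimensions, with the following two properties. Each $F_i-\frac12s_i\|A_i\|^2\|\cdot\|^2$ is closed, proper and convex. There is a KKT point $(x^*,\lambda^*)$, that is,
\[
A_i^\top\lambda^*\in\partial F_i(x_i^*)\quad(1\leq i\leq N),\qquad \sum_iA_ix_i^*=b .
\]
Except in Theorem \ref{thm:lower}(b), we work under the following assumption.

\begin{assumption}\label{ass}
$N\geq2$, and there is an index $q$ such that $s_i>0$ for all $i\neq q$.
\end{assumption}

A \emph{run} is an infinite sequence satisfying \eqref{admm}, from any starting point. We call $\gamma$ \emph{stable for $s$} if $R_k\to0$ along every run on every problem in $\PCal(s)$, and we put
\[
\gamma^*(s):=\sup\{\gamma>0:\ \gamma\text{ is stable for }s\}.
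\]
Dividing $f$ and $\lambda$ by $\gamma$ turns a run with penalty $\gamma$ on $\PCal(s)$ into a run with penalty $1$ on $\PCal(s/\gamma)$. This changes neither $R_k$ nor the initial distance $D$ to a fixed KKT point, defined by
\[
D^2:=\gamma^{-2}\|\lambda^0-\lambda^*\|^2+\sum_{i=2}^N\|A_i(x_i^0-x_i^*)\|^2 .
\]
The class $\PCal(s/\gamma)$ grows with $\gamma$, so every $\gamma<\gamma^*(s)$ is stable. \emph{In the proofs, and in the notation below, we make this scaling: the penalty is $1$ and the problem lies in $\PCal(\ell)$, where $\ell:=s/\gamma$.}

Write $\Delta u^k:=u^k-u^{k-1}$ for any sequence $u$. Put $y_i^k:=A_i(x_i^k-x_i^*)$ and $z^k:=\lambda^k-\lambda^*$. For $k\geq1$ we have $r^k=\sum_iy_i^k$ and
\begin{equation}\label{lin}
\Delta z^k=-\sum_iy_i^k .
\end{equation}
Define
\begin{equation}\label{munu}
\mu_i^k:=z^k+\sum_{j>i}\Delta y_j^k,\qquad \nu_i^k:=\mu_i^k-\ell_iy_i^k .
\end{equation}
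The optimality condition of the $i$-th subproblem is $A_i^\top(\lambda^*+\mu_i^k)\in\partial F_i(x_i^k)$. Let
\[
h_i^k:=F_i(x_i^k)-F_i(x_i^*)-\ip{\lambda^*}{y_i^k},
\]
and set $y_i^*=\mu_i^*=\nu_i^*=0$ and $h_i^*=0$. Strong convexity gives, for $k,t\in\{1,2,\ldots\}\cup\{*\}$,
\begin{equation}\label{B}
B_i(t,k):=h_i^t-h_i^k-\ip{\mu_i^k}{y_i^t-y_i^k}-\frac{\ell_i}2\|y_i^t-y_i^k\|^2\geq0 .
\end{equation}
With $g_i^k:=h_i^k-\frac{\ell_i}2\|y_i^k\|^2$ we have $B_i(t,k)=g_i^t-g_i^k-\ip{\nu_i^k}{y_i^t-y_i^k}$. This yields the three-point identity
\begin{equation}\label{three}
\ip{\nu_i^k-\nu_i^t}{y_i^k-y_i^j}=B_i(k,t)-B_i(j,t)+B_i(j,k).
\end{equation}
For $j=t$ the right side is $B_i(k,t)+B_i(t,k)\geq0$. From this and \eqref{B},
\begin{equation}\label{mono}
h_i^k\geq0,\qquad \ip{\mu_i^k}{y_i^k}\geq\ell_i\|y_i^k\|^2,\qquad \ip{\Delta\mu_i^{k+1}}{\Delta y_i^{k+1}}\geq0\qquad(k\geq1).
\end{equation}

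{\bf Notations.} The letters $c$ and $C$ denote positive constants that depend only on $N$ and $s/\gamma$ and may change from line to line. We write $y=(y_1,\ldots,y_N)$ and $w=(z,y)$. Assumption \ref{ass} implies that for all $y$,
\begin{equation}\label{coer}
\|y\|^2\leq C\Big(\Big\|\sum_iy_i\Big\|^2+\sum_i\ell_i\|y_i\|^2\Big).
\end{equation}
For $k\geq2$ put
\[
Z_k:=\|\Delta y^k\|^2,\qquad W_k:=\|\Delta w^k\|^2=\|r^k\|^2+Z_k .
\]
Since $\Delta y_1^k=\Delta r^k-\sum_{i\geq2}\Delta y_i^k$, we have $R_k\leq W_k\leq C(R_k+R_{k-1})$.

\section{Stable Penalty Parameters of ADMM}\label{sec:stable}

We begin with the explicit range.

\begin{lemma}\label{lem:range}
If \eqref{range} holds, then $\gamma<\gamma^*(s)$.
\end{lemma}

\begin{proof}
Condition \eqref{range} is open in $\gamma$, so it suffices to show that $\gamma$ is stable. After scaling, the condition reads $\vartheta:=\sum_{i\neq q}(1+\ell_i)^{-1}<1$. Put
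\[
a^k:=\sum_{i<q}y_i^{k+1},\qquad u^k:=\sum_{i>q}y_i^k,\qquad v^k:=z^k-a^k .
\]
Let $e_i^k:=-y_i^{k+1}$ for $i<q$ and $e_i^k:=y_i^k$ for $i>q$. For $k\geq1$, \eqref{lin} and \eqref{munu} give
\[
\mu_i^{k+1}=z^k+\Delta v^k+\sum_{i<j<q}\Delta y_j^{k+1}\quad(i<q),\qquad
\mu_q^k=z^k+\Delta u^k,\qquad y_q^k=-\Delta v^k-a^k-u^k .
\]
In what follows, sums involving $e_i$ or $\beta_i$ omit the index $q$. By \eqref{mono},
\begin{align*}
\sum_i\ell_i\|e_i^k\|^2&\leq\sum_{i<q}\ip{\mu_i^{k+1}}{y_i^{k+1}}+\sum_{i\geq q}\ip{\mu_i^k}{y_i^k}\\
&=-\ip{v^k}{\Delta v^k}-\ip{u^k}{\Delta u^k}-\ip{\Delta u^k}{\Delta v^k}+\sum_{i<j}\ip{e_i^k}{\Delta e_j^k}\\
&=-\tfrac12\Delta\big(\|v^k\|^2+\|u^k\|^2\big)-\tfrac12\|\Delta v^k+\Delta u^k\|^2+\sum_{i<j}\ip{e_i^k}{\Delta e_j^k}.
\end{align*}
Sum over $1\leq k\leq t$ and let $\beta_i:=(\sum_{k=0}^t\|e_i^k\|^2)^{1/2}$. By the Cauchy--Schwarz inequality, the last term contributes at most
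\[
2\sum_{i<j}\beta_i\beta_j=\Big(\sum_i\beta_i\Big)^2-\sum_i\beta_i^2\leq\vartheta\sum_i(1+\ell_i)\beta_i^2-\sum_i\beta_i^2 .
\]
Hence $(1-\vartheta)\sum_i(1+\ell_i)\beta_i^2+\frac12\sum_{k=1}^t\|\Delta v^k+\Delta u^k\|^2$ is bounded independently of $t$. It follows that $y_i^k\to0$ for $i\neq q$, then that $\Delta v^k\to0$, and finally that $y_q^k\to0$. Thus $R_k\to0$.
\end{proof}

To treat all $\gamma<\gamma^*(s)$ we use Fourier analysis. For $\theta\in(0,2\pi)$, the operator $\Delta$ multiplies the sequence $e^{\ii k\theta}$ by $\omega:=1-e^{-\ii\theta}$. Given $\theta$ and $y\in\bc^N$, the relations \eqref{lin} and \eqref{munu} therefore become
\begin{equation}\label{freq}
r:=\sum_iy_i,\qquad z:=-\frac r\omega,\qquad \nu_i:=z+\omega\sum_{j>i}y_j-\ell_iy_i .
\end{equation}
A \emph{(Zames--Falb) multiplier} is a tuple $M=(M_1,\ldots,M_N)$ of functions
\[
M_i(\theta)=\alpha_{i,0}+\sum_{m\in\mathbb{Z}\setminus\{0\}}\alpha_{i,m}(1-e^{\ii m\theta}),\qquad \alpha_{i,m}\geq0,\quad\sum_m\alpha_{i,m}<\infty .
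\]
Its \emph{lags} are the $m\neq0$ for which some $\alpha_{i,m}$ is positive. With $\nu$ as in \eqref{freq}, define
\[
Q_M^\ell(\theta,y):=\re\sum_i\bar\nu_iM_i(\theta)y_i .
\]
Let $\one$ be the multiplier with all $M_i\equiv1$. Since $\re(1/\omega)=1/2$,
\begin{equation}\label{Q1}
Q_\one^\ell(\theta,y)=-\frac12|r|^2-\sum_i\ell_i|y_i|^2+\re\Big(\omega\sum_{i<j}\bar y_iy_j\Big).
\end{equation}
For an integer $T\geq2$, let $\Theta_T:=\{2\pi j/T:1\leq j<T\}$.

\begin{lemma}\label{lem:cycle}
Suppose that $1$ is stable for $\ell$, and let $T\geq2$. There is a multiplier $M$ with lags in $\{1,\ldots,T-1\}$, all $\alpha_{i,0}=0$ and $\sum_{i,m}\alpha_{i,m}=1$, such that $Q_M^\ell(\theta,y)<0$ for all $\theta\in\Theta_T$ and $y\neq0$.
\end{lemma}

\begin{proof}
Let $V(\theta,y)\in\br^{N(T-1)}$ have the entries $\re\big(\bar\nu_i(1-e^{\ii m\theta})y_i\big)$, for $1\leq i\leq N$ and $1\leq m<T$. Let $S$ be the convex hull of $\{V(\theta,y):\theta\in\Theta_T,\ \|y\|=1\}$, which is compact. If $S$ misses the nonnegative orthant, strict separation gives a nonnegative vector $\alpha$ whose inner product with every point of $S$ is negative. After normalization, this is the assertion.

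Suppose instead that $S$ meets the orthant. As $V$ is quadratic in $y$, there are $\theta_1,\ldots,\theta_d\in\Theta_T$ and nonzero $y^{(1)},\ldots,y^{(d)}\in\bc^N$ with $\sum_aV(\theta_a,y^{(a)})\geq0$. In $\bc^d\cong\br^{2d}$, with the real inner product, define
\[
y_i^k:=\big(y_i^{(a)}e^{\ii k\theta_a}\big)_{a=1}^d,
\]
and define $z^k$ and $\nu_i^k$ from \eqref{freq} in the same way. These $T$-periodic sequences satisfy \eqref{lin} and \eqref{munu}. The sign condition says that $\ip{\nu_i^t}{y_i^t-y_i^k}\geq0$ for all $t,k$. Also, $\ip{\nu_i^t}{y_i^t}$ does not depend on $t$. Hence $\ip{\nu_i^t}{y_i^k}\leq\ip{\nu_i^k}{y_i^k}$ for all $t,k$.

Take $A_i=I$, $b=0$, $\XCal_i=\br^{2d}$ and
\[
f_i(x):=\max_{0\leq t<T}\ip{\nu_i^t}{x}+\frac{\ell_i}2\|x\|^2 .
\]
Since $\sum_{t=0}^{T-1}\nu_i^t=0$, the origin is a KKT point, so the problem lies in $\PCal(\ell)$. Moreover $\mu_i^k=\nu_i^k+\ell_iy_i^k\in\partial f_i(y_i^k)$, so $(x^k,\lambda^k)=(y^k,z^k)$ is a run. Along it,
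\[
R_k=\sum_a\Big(\Big|\sum_iy_i^{(a)}\Big|^2+|1-e^{-\ii\theta_a}|^2\sum_{i\geq2}|y_i^{(a)}|^2\Big)
\]
is a positive constant. This contradicts stability.
\end{proof}

\begin{remark}\rm
Condition \eqref{range} has the optimal order in $N$. Let $s=(0,\bar s,\ldots,\bar s)$, $\xi:=3^{1/N}e^{\ii\pi/N}$, $\theta=\pi$ and $y_i=\frac12(\xi-1)\xi^{N-i}$. Then $\omega=2$, $z=1$ and $\nu_i=\xi^{N-i}-\ell_iy_i$. Hence $\re(\bar\nu_iy_i)\geq0$ for all $i$ as soon as
\[
\frac{\bar s}\gamma\leq2\re\frac1{\xi-1}=\Big(\frac{2\ln3}{\pi^2+\ln^23}+o(1)\Big)N .
\]
By Lemma \ref{lem:cycle} with $T=2$, such a $\gamma$ is not stable. So $\bar s/(N-2)\leq\gamma^*(s)\leq5.05\,\bar s/N$ for all large $N$.
\end{remark}

Next we combine the multipliers for the different periods into one that works at all frequencies.

\begin{lemma}\label{lem:mult}
Let $\gamma<\gamma^*(s)$ and $\ell=s/\gamma$. There is a multiplier $M$ with finitely many lags and $\alpha_{1,0}=\cdots=\alpha_{N,0}=:\alpha_0>0$ such that
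\begin{equation}\label{strict}
Q_M^\ell(\theta,y)\leq-c\|y\|^2\qquad\text{for all }\theta\in(0,2\pi),\ y\in\bc^N .
\end{equation}
\end{lemma}

\begin{proof}
Since $\gamma<\gamma^*(s)$, we can fix $\epsilon\in(0,1)$, depending only on $\ell$, such that $1$ is stable for $\ell':=(1-\epsilon)\ell$. For every multiplier $M$ we have $\re M_i\geq0$ and
\begin{equation}\label{margin}
Q_M^\ell(\theta,y)=Q_M^{\ell'}(\theta,y)-\epsilon\sum_i\ell_i\re M_i(\theta)\,|y_i|^2 .
\end{equation}

\emph{Step 1: a non-strict inequality.} Let $M^T$, with coefficients $\alpha^T_{i,m}$, be given by Lemma \ref{lem:cycle} for $\ell'$. Replace each lag $m>T/2$ by $m-T$. This does not change the values on $\Theta_T$. Along a subsequence of $T\to\infty$, each $\alpha^T_{i,m}$ with $m\neq0$ has a limit $\alpha^\infty_{i,m}$, and $d_i^T:=\sum_m\alpha_{i,m}^T$ has a limit $d_i$. We have $\sum_id_i=1$, and Fatou's lemma gives $\alpha^\infty_{i,0}:=d_i-\sum_{m\neq0}\alpha^\infty_{i,m}\geq0$. These coefficients define a multiplier
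\[
M_i^\infty(\theta)=d_i-\sum_{m\neq0}\alpha^\infty_{i,m}e^{\ii m\theta}.
\]
For every continuous $2\pi$-periodic function $\phi$, along the subsequence,
\[
\frac1T\sum_{\theta\in\Theta_T\cup\{0\}}\phi(\theta)M_i^T(\theta)\ \longrightarrow\ \frac1{2\pi}\int_0^{2\pi}\phi(\theta)M_i^\infty(\theta)\,d\theta .
\]
Indeed, for $\phi=e^{-\ii j\theta}$ and $T>2|j|$, the left side equals $d_i^T$ if $j=0$ and $-\alpha_{i,j}^T$ otherwise. The general case follows by uniform approximation, since $|M_i^T|\leq2$.

Fix $y$, and let $\psi\geq0$ be continuous with compact support in $(0,2\pi)$. Take $\phi=\psi\bar\nu_iy_i$, with $\nu$ formed from $\ell'$, sum over $i$ and take real parts. We obtain $\int\psi\,Q_{M^\infty}^{\ell'}(\theta,y)\,d\theta\leq0$. By continuity,
\begin{equation}\label{weak}
Q_{M^\infty}^{\ell'}(\theta,y)\leq0\qquad\text{for all }\theta\in(0,2\pi),\ y\in\bc^N .
\end{equation}

\emph{Step 2: two properties of $M^\infty$.} Let $\mathbf e_i$ be the unit vectors of $\bc^N$, and let $i\neq j$. Insert $y=\mathbf e_i-(1+\omega t)\mathbf e_j$ with $t\in\br$ in \eqref{weak}. Then $z=t$, and letting $\theta\to0$ gives
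\[
(t-\ell_i')M_i^\infty(0)-(t+\ell_j')M_j^\infty(0)\leq0 .
\]
As $t$ is arbitrary, all the numbers $M_i^\infty(0)=\alpha^\infty_{i,0}$ are equal.

Next, all $d_i$ are positive. Suppose that $d_i=0$, so that $M_i^\infty\equiv0$. Insert $y=t\mathbf e_i+\mathbf e_j$ with $t\in\bc$. Then \eqref{weak} reads $\re(\bar\nu_jM_j^\infty(\theta))\leq0$. Here $\nu_j$ is affine in $t$, with slope $-1/\omega$ or $\omega-1/\omega$. Neither slope is zero, because $|1-\omega|=1$ excludes $\omega=\pm1$. So $\nu_j$ ranges over $\bc$, and $M_j^\infty(\theta)=0$ for every $\theta$. Thus $d_j=0$ for all $j$, a contradiction.

Consequently, for each $i$ either $\alpha_{i,0}^\infty>0$, or $\alpha^\infty_{i,m_i}>0$ for some $m_i\neq0$. From now on let $T\geq2$ be a fixed common multiple of these $m_i$, and put $\rho(\theta):=1-\cos T\theta$. Since $\rho\leq2$ and $\rho\leq(T/m_i)^2(1-\cos m_i\theta)$, we have
\begin{equation}\label{rho}
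\re M_i^\infty\geq c\rho\qquad(1\leq i\leq N).
\end{equation}
Note that $\rho\one$ is a multiplier.

\emph{Step 3: a strict inequality.} Take the multiplier of Lemma \ref{lem:cycle} for $\ell'$ and this $T$. Replace each term $1-e^{\ii m\theta}$, $1\leq m<T$, by
\[
\Big(1-\frac mT\Big)(1-e^{\ii m\theta})+\frac mT(1-e^{\ii(m-T)\theta})=\frac{m(T-m)}2\theta^2+O(|\theta|^3).
\]
Then add nonnegative multiples of $\rho$ to the components so that their coefficients of $\theta^2$ take a common value $\beta$. Call the resulting multiplier $M'$.

The values on $\Theta_T$ have not changed. By \eqref{margin} and continuity, $Q_{M'}^\ell\leq-c\|y\|^2$ on a neighborhood of $\Theta_T$. Outside that neighborhood, $|\omega|^2\leq C\rho$. Moreover $M_i'=\beta|\omega|^2+O(|\omega|^3)$ and $|\nu_i|\leq C\|y\|/|\omega|$. With \eqref{Q1}, this gives $Q_{M'}^\ell\leq C|\omega|^2\|y\|^2$ on all of $(0,2\pi)$. These three facts prove the second of the following inequalities, in which $\|y\|_\circ^2:=\sum_{i\neq q}|y_i|^2$:
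\begin{align*}
Q_\one^\ell&\leq C|\omega|^2\|y\|^2-c\|y\|^2, &
Q_{M'}^\ell&\leq C\rho\|y\|^2-c|\omega|^2\|y\|^2,\\
Q_{\rho\one}^\ell&\leq C\rho\|y\|_\circ^2-c\rho\|y\|^2, &
Q_{M^\infty}^\ell&\leq-c\rho\|y\|_\circ^2 .
\end{align*}
The first follows from \eqref{Q1}, \eqref{coer} and Young's inequality. For the third, note that $Q^\ell_{\rho\one}=\rho Q^\ell_\one$. In \eqref{Q1} the coefficient of $|y_q|^2$ is at most $-1/2$, and every other term contains a factor $y_i$ or $\bar y_i$ with $i\neq q$. The fourth follows from \eqref{margin}, \eqref{weak} and \eqref{rho}.

We may use the same $c$ and $C$ in all four inequalities. With $\eta:=C/c$, the multiplier
\[
M:=\one+\eta M'+\eta^2\rho\one+\eta^3M^\infty
\]
then satisfies \eqref{strict}. By Step 2, its components have a common value $\alpha_0\geq1$ at $\theta=0$.

\emph{Step 4: finitely many lags.} Because $\nu$ has a pole at $\theta=0$, a uniform approximation of $M$ need not preserve \eqref{strict}. We smooth the singular part directly. Let $\alpha_{i,m}$ be the coefficients of $M$, and put $G_m:=(1-e^{\ii m\theta})/\bar\omega$. Thus $G_0=0$,
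\[
G_m=\sum_{j=0}^{m-1}e^{\ii j\theta}\quad(m>0),\qquad G_m=-\sum_{j=m}^{-1}e^{\ii j\theta}\quad(m<0).
\]
Fix $y$ with $\|y\|=1$. Then
\begin{equation}\label{split}
Q_M^\ell=U_M-\sum_i\sum_{m\neq0}\alpha_{i,m}\re(\bar ry_iG_m)\leq-c\qquad\text{on }(0,2\pi),
\end{equation}
where
\[
U_M:=-\frac{\alpha_0}2|r|^2+\re\sum_i\Big(\bar\omega\sum_{j>i}\bar y_j-\ell_i\bar y_i\Big)M_iy_i
\]
is continuous on the whole circle.

Let $\Phi_n(\theta):=\sum_{|j|<n}(1-|j|/n)e^{\ii j\theta}\geq0$ be the Fej\'er kernel. Multiply \eqref{split} by $\frac1{2\pi}\Phi_n(\theta_0-\theta)(1-\cos L\theta)$, where $L$ is a positive integer, and integrate over $\theta$. Termwise integration is allowed because $(1-\cos L\theta)/\bar\omega$ is bounded. The Fourier coefficients of $G_m$ have modulus at most $1$. So the integrals $\int\Phi_n(\theta_0-\theta)G_m(\theta)\cos L\theta\,d\theta$ are bounded uniformly in $m$ and $L$, and for fixed $m$ they vanish when $L$ is large. Let $L\to\infty$. Dominated convergence and the Riemann--Lebesgue lemma give, at every $\theta_0$,
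\begin{equation}\label{smooth}
\Phi_n*U_M-\sum_i\sum_{m\neq0}\alpha_{i,m}\re\big(\bar ry_i\,(\Phi_n*G_m)\big)\leq-c .
\end{equation}

Let $[m]_a$ be the point of $[-a,a+1]$ nearest to $m$. The $a$-th Fourier partial sum of $G_m$ is $G_{[m]_a}$, so $\Phi_n*G_m=\frac1n\sum_{a=0}^{n-1}G_{[m]_a}$. Define
\[
M_i^{(n)}:=\alpha_0+\sum_{m\neq0}\frac{\alpha_{i,m}}n\sum_{a=0}^{n-1}\big(1-e^{\ii[m]_a\theta}\big).
\]
This is a multiplier with lags in $[-n,n]$, and
\[
|M_i^{(n)}-M_i|\leq2\sum_{m\neq0}\alpha_{i,m}\min\{1,|m|/n\}\to0 .
\]
The left side of \eqref{smooth} equals $Q^\ell_{M^{(n)}}+\Phi_n*U_M-U_{M^{(n)}}$. By Fej\'er's theorem, $\Phi_n*U_M-U_{M^{(n)}}\to0$ uniformly in $\theta_0$ and in unit vectors $y$. So for large $n$, $M^{(n)}$ satisfies \eqref{strict} with $c/2$ in place of $c$.
\end{proof}

We now return to the iterates and prove the key estimate.

\begin{lemma}\label{lem:tail}
Let $\gamma<\gamma^*(s)$. There is $\kappa\in(0,1)$, depending only on $N$ and $s/\gamma$, such that every run on a problem in $\PCal(s)$ satisfies
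\begin{equation}\label{tail}
\sum_{j\geq k}Z_j\leq C\,\tW_k\quad\text{for all }k\geq2,\qquad\text{where }\tW_k:=\sum_{j\geq k}\kappa^{j-k}W_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be as in Lemma \ref{lem:mult}, with lags in $[-n,n]$, $n\geq1$. For an arbitrary sequence $w=(z,y)$, define $\nu$ by \eqref{munu} and put
\[
\Pi^k(w):=\sum_i\Big\langle\nu_i^k,\ \alpha_0y_i^k+\sum_{m\neq0}\alpha_{i,m}(y_i^k-y_i^{k+m})\Big\rangle .
\]
This is a quadratic form in $w^{k-n},\ldots,w^{k+n}$. If $w$ is a finitely supported solution of \eqref{lin} on $\mathbb Z$, then Parseval's identity and \eqref{strict}, applied to each of the $p$ coordinates, give
\begin{equation}\label{pars}
\sum_{k\in\mathbb Z}\big(\Pi^k(w)+c\|y^k\|^2\big)\leq0 .
\end{equation}

Now let $(w^k)_{k\geq K}$ be any sequence that satisfies \eqref{lin} for $k>K$. Let $J>K+4n$ and define the integer ranges
\[
I:=[K+n+1,\,J-n],\qquad \partial I:=[K,\,K+2n]\cup[J-2n,\,J].
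\]
Set $z,y_2,\ldots,y_N$ to zero outside $[K,J]$, and redefine $y_1$ on $\mathbb Z$ by \eqref{lin}. The new sequence agrees with $w$ on $[K+1,J]$ and vanishes outside $[K,J+1]$. Its norms at $K$ and $J+1$ are at most $C\|w^K\|$ and $\|w^J\|$. Applying \eqref{pars} to it gives
\begin{equation}\label{cut}
\sum_{k\in I}\big(\Pi^k(w)+c\|y^k\|^2\big)\leq C\sum_{j\in\partial I}\|w^j\|^2 .
\end{equation}

From here on $w$ is the given run and $K\geq1$. Put $b_i:=\sum_{m\neq0}\alpha_{i,m}$. Since $\alpha_0>0$, we can choose $0<\tau<\kappa<1$ with $b_i\tau^{-n}\leq\alpha_0+b_i$ for all $i$. For $a\geq1$, the sequence $\delta_aw^k:=w^{k+a}-w^k$ satisfies \eqref{lin}. Because $\|\delta_aw^j\|^2\leq a\sum_{t=1}^aW_{j+t}$ and $\sum_{a\geq t}a\tau^a\leq C\kappa^t$,
\begin{equation}\label{Psi}
\Psi_j:=\sum_{a\geq1}\tau^a\|\delta_aw^j\|^2\leq C\,\tW_{j+1}.
\end{equation}
As $\gamma$ is stable, $W_j\to0$. Hence $\Psi_j$ is finite and tends to $0$, and the weighted series below converge absolutely. Apply \eqref{cut} to $\delta_aw$, multiply by $\tau^a$ and sum over $a$. Of the terms $\|\delta_ay^k\|^2$, keep only those with $a=1$. This gives
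\begin{equation}\label{sumlag}
\Sigma+c\tau\sum_{k\in I}Z_{k+1}\leq C\sum_{j\in\partial I}\Psi_j,\qquad\text{where }\Sigma:=\sum_{a\geq1}\tau^a\sum_{k\in I}\Pi^k(\delta_aw).
\end{equation}

It remains to bound $\Sigma$ from below. For $k\in I$ and $t=k+a$, \eqref{three} and \eqref{B} give
\begin{align}
\ip{\delta_a\nu_i^k}{\delta_ay_i^k}&=B_i(k,t)+B_i(t,k),\label{sym}\\
\ip{\delta_a\nu_i^k}{\delta_ay_i^k-\delta_ay_i^{k+m}}&=\ip{\nu_i^k-\nu_i^t}{y_i^k-y_i^{k+m}}+\ip{\nu_i^t-\nu_i^k}{y_i^t-y_i^{t+m}}\nonumber\\
&\geq B_i(k,t)-B_i(k+m,t)+B_i(t,k)-B_i(t+m,k).\nonumber
\end{align}
Let $\Omega$ be the set of ordered pairs $(k,t)$ with $\min\{k,t\}\in I$. Then
\[
\Sigma\geq\sum_i\sum_{(k,t)\in\Omega}\tau^{|k-t|}\Big[(\alpha_0+b_i)B_i(k,t)-\sum_{m\neq0}\alpha_{i,m}B_i(k+m,t)\Big].
\]
The pairs with $k=t$ may be included because their terms are nonpositive.

Let $\Omega'\supset\Omega$ be the set of pairs whose minimum lies in $[K+1,J]$. If $(k,t)\in\Omega$ and $|m|\leq n$, then $(k+m,t)\in\Omega'$ and $\tau^{|k-t|}\leq\tau^{-n}\tau^{|k+m-t|}$. So the subtracted terms for block $i$ add up to at most $b_i\tau^{-n}\sum_{\Omega'}\tau^{|k-t|}B_i(k,t)$. By the choice of $\tau$,
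\[
\Sigma\geq-C\sum_i\sum_{(k,t)\in\Omega'\setminus\Omega}\tau^{|k-t|}B_i(k,t)\geq-C\sum_{j\in\partial I}\Psi_j .
\]
The last step uses \eqref{sym}, which is valid for all $k\geq1$, and the bound $\ip{\delta_a\nu_i^j}{\delta_ay_i^j}\leq C(\|\delta_aw^j\|^2+\|\delta_aw^{j-1}\|^2)$ for $j\in[K+1,J]\setminus I$.

Insert this in \eqref{sumlag} and let $J\to\infty$. By \eqref{Psi},
\[
\sum_{j\geq K+n+2}Z_j\leq C\sum_{j=K}^{K+2n}\Psi_j\leq C\,\tW_{K+1}.
\]
Since $Z_j\leq W_j$, the terms $Z_{K+1},\ldots,Z_{K+n+1}$ are also at most $C\tW_{K+1}$. This proves \eqref{tail} for $k=K+1$.
\end{proof}

\section{Ergodic Convergence Rate of ADMM}\label{sec:erg}

Both convergence rates rest on the following lemma. In it,
\[
h^k:=\sum_ih_i^k=f(x^k)-f(x^*)-\ip{\lambda^*}{r^k}.
\]

\begin{lemma}\label{lem:sum}
Let $\gamma<\gamma^*(s)$. After the scaling of Section \ref{sec:pre}, every run on a problem in $\PCal(s)$ satisfies
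\begin{equation}\label{hbound}
0\leq h^k\leq\ip{z^k}{r^k}+CR_k\qquad(k\geq1)
\end{equation}
and
\begin{equation}\label{weighted}
\sup_{k\geq0}\|z^k\|^2+R_1+\sum_{k\geq2}k\,\tW_k\leq CD^2 .
\end{equation}
\end{lemma}

\begin{proof}
Summing $B_i(*,k)\geq0$ over $i$ gives
\[
h^k\leq\ip{z^k}{r^k}+\sum_{i<j}\ip{y_i^k}{\Delta y_j^k}-\frac12\sum_i\ell_i\|y_i^k\|^2 .
\]
The middle term is at most $C\|y^k\|\sqrt{R_k}$. By \eqref{coer}, the last term is at most $-c\|y^k\|^2+\frac12\|r^k\|^2$. Young's inequality and \eqref{mono} now give \eqref{hbound}.

Define $E_k:=\ip{z^k}{r^k}-h^k$. By \eqref{hbound} and $z^{k-1}=z^k+r^k$,
\begin{equation}\label{E}
-CR_k\leq E_k\leq\ip{z^k}{r^k}\leq\tfrac12\|z^{k-1}\|^2-\tfrac12\|z^k\|^2 .
\end{equation}
Summing $B_i(k+1,k)\geq0$ over $i$ gives
\[
h^{k+1}-h^k\geq\ip{z^k}{r^{k+1}-r^k}+\sum_{i<j}\ip{\Delta y_i^{k+1}}{\Delta y_j^k}.
\]
Since $z^{k+1}-z^k=-r^{k+1}$, it follows that
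\[
E_{k+1}-E_k\leq-\|r^{k+1}\|^2+C(Z_k+Z_{k+1})\qquad(k\geq2).
\]
We have $\liminf_jE_j\geq0$ by \eqref{E} and stability. Summing the last display from $k$ onward therefore gives $\sum_{j>k}\|r^j\|^2\leq E_k+C\sum_{j\geq k}Z_j$. With Lemma \ref{lem:tail} and \eqref{E}, we obtain
\begin{equation}\label{Sk}
S_k:=\sum_{j\geq k}W_j\leq\tfrac12\|z^{k-1}\|^2-\tfrac12\|z^k\|^2+C\,\tW_k\qquad(k\geq2).
\end{equation}
In particular $S_2<\infty$. In $C\tW_2$, the coefficient of $W_j$ is at most $1/2$ for all $j$ beyond some $j_0$ that depends only on $N$ and $\ell$. Absorbing those terms into the left side gives
\[
S_2\leq\|z^1\|^2+C\sum_{j=2}^{j_0}W_j .
\]

To bound these first terms, write \eqref{munu} as
\[
\mu_i^k+y_i^k=z^{k-1}-\sum_{j<i}y_j^k-\sum_{j>i}y_j^{k-1}.
\]
Since $\ip{\mu_i^k}{y_i^k}\geq0$, the norm of $y_i^k$ is at most that of the right side. Induction on $k$ and $i$, together with \eqref{lin}, gives $\|w^k\|\leq CD$ for $1\leq k\leq j_0$. Hence $\|z^1\|^2+R_1+S_2\leq CD^2$.

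Finally, sum \eqref{Sk} over $2\leq k\leq t$ and use $\sum_{k\geq2}\tW_k\leq S_2/(1-\kappa)$. We get
\[
\tfrac12\|z^t\|^2+\sum_{k=2}^tS_k\leq CD^2 .
\]
Since $\sum_{k\geq2}S_k=\sum_{j\geq2}(j-1)W_j$ and $\sum_{k\geq2}k\tW_k\leq(1-\kappa)^{-1}\sum_{j\geq2}jW_j$, this proves \eqref{weighted}.
\end{proof}

The ergodic rate of \cite{LMZ} now follows for all penalties below the threshold.

\begin{theorem}\label{thm:erg}
Let Assumption \ref{ass} hold and let $0<\gamma<\gamma^*(s)$. For a run of \eqref{admm} on a problem in $\PCal(s)$, put $\bar x^t:=\frac1t\sum_{k=1}^tx^k$. Then
\[
\Big\|\sum_iA_i\bar x_i^t-b\Big\|\leq\frac{CD}t,\qquad |f(\bar x^t)-f(x^*)|\leq\frac{CD(\|\lambda^*\|+\gamma D)}t .
\]
\end{theorem}

\begin{proof}
By \eqref{lin}, $\bar r^t:=\sum_iA_i\bar x_i^t-b=(z^0-z^t)/t$, so \eqref{weighted} gives the first bound. The KKT conditions, convexity and \eqref{hbound}--\eqref{E} give
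\[
0\leq f(\bar x^t)-f(x^*)-\ip{\lambda^*}{\bar r^t}\leq\frac1t\sum_{k=1}^th^k\leq\frac1t\Big(\frac12\|z^0\|^2+C\sum_{k\geq1}R_k\Big)\leq\frac{CD^2}t .
\]
Undoing the scaling yields the second bound.
\end{proof}

\section{Non-Ergodic Convergence Rate of ADMM}\label{sec:nonerg}

The analysis in \cite{LMZ} relies on the monotonicity of a weighted residual. The following weaker property is enough, and it holds for all $\gamma<\gamma^*(s)$.

\begin{lemma}\label{lem:quasi}
Let $\gamma<\gamma^*(s)$. Every run on a problem in $\PCal(s)$ satisfies $W_t\leq C\,\tW_k$ for all $t\geq k\geq2$.
\end{lemma}

\begin{proof}
For $m\geq3$, \eqref{mono} and \eqref{munu} give
\[
0\leq\sum_i\ip{\Delta\mu_i^m}{\Delta y_i^m}=-\ip{r^m}{r^m-r^{m-1}}+\sum_{i<j}\ip{\Delta y_i^m}{\Delta y_j^m-\Delta y_j^{m-1}} .
\]
Hence $\|r^m\|^2\leq\|r^{m-1}\|^2+C(Z_m+Z_{m-1})$. Summing over $k<m\leq t$ gives $W_t\leq\|r^k\|^2+C\sum_{j\geq k}Z_j$. Now apply Lemma \ref{lem:tail}.
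\end{proof}

This brings us to the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $0<\gamma<\gamma^*(s)$; in particular, $\gamma$ may be any penalty satisfying \eqref{range}. There is a constant $C$, depending only on $N$ and $s/\gamma$, such that every run of \eqref{admm} on a problem in $\PCal(s)$ satisfies $\sum_{k\geq1}kR_k\leq CD^2$ and, for all $k\geq1$,
\begin{equation}\label{uniform}
R_k\leq\frac{CD^2}{k^2},\qquad |f(x^k)-f(x^*)|\leq\frac{CD(\|\lambda^*\|+\gamma D)}k .
\end{equation}
Moreover,
\[
R_k=o(1/k^2),\qquad\Big\|\sum_iA_ix_i^k-b\Big\|=o(1/k),\qquad|f(x^k)-f(x^*)|=o(1/k).
\]
\end{theorem}

\begin{proof}
Penalties satisfying \eqref{range} are covered by Lemma \ref{lem:range}. The bounds on $R_1$ and on $\sum_kkR_k$ follow from \eqref{weighted}, because $R_k\leq W_k\leq\tW_k$ for $k\geq2$.

Let $t\geq2$. The integers $k$ with $\max\{2,t/2\}\leq k\leq t$ add up to at least $t^2/4$. Multiplying the inequality of Lemma \ref{lem:quasi} by $k$ and summing over these $k$ gives
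\[
t^2R_t\leq t^2W_t\leq C\sum_{k\geq\max\{2,t/2\}}k\,\tW_k .
\]
By \eqref{weighted}, the right side is at most $CD^2$ and tends to $0$ as $t\to\infty$. This proves the claims about $R_k$ and $\|r^k\|$.

By \eqref{hbound}, \eqref{weighted} and $R_k\leq CD^2$, we have $0\leq h^k\leq CD\sqrt{R_k}$. Undoing the scaling gives
\[
|f(x^k)-f(x^*)|\leq(\|\lambda^*\|+C\gamma D)\sqrt{R_k},
\]
and the claims about the objective follow.
\end{proof}

The next theorem shows that the rates and Assumption \ref{ass} are sharp. Its examples are of known types: a slow proximal point iteration, and two lines meeting at a small angle (compare \cite{DY1}).

\begin{theorem}\label{thm:lower}
Let $N\geq2$, $s\in[0,\infty)^N$ and $\gamma>0$.
\begin{itemize}
\item[(a)] For every positive sequence $\epsilon_k\to0$, there is a run on a problem in $\PCal(s)$ with $p=1$ such that
\[
\limsup_{k\to\infty}\frac{k\|r^k\|}{\epsilon_k}=\limsup_{k\to\infty}\frac{k\,(f(x^k)-f(x^*))}{\epsilon_k}=\infty .
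\]
\item[(b)] If two entries of $s$ vanish, then for every $k\geq2$ there is a run on a problem in $\PCal(s)$ with $p=2$, $D>0$ and $R_k\geq D^2/(ek)$.
\end{itemize}
\end{theorem}

\begin{proof}
Scale so that the penalty is $1$. In both parts $b=0$, and every block not mentioned has $\XCal_i=\{0\}$ and $f_i=0$. Such a block is strongly convex with every modulus.

(a) Choose integers $k_n\geq\ell_1+2$, increasing in $n$, with $\epsilon_{k_n}\leq4^{-n}$. Put
\[
a_k:=\sum_{n\geq1}\frac{2^{-n}}{k_n}\Big(1-\frac1{k_n}\Big)^k .
\]
This sequence is strictly decreasing and summable. A termwise comparison gives $a_{k+1}\geq\ell_1(a_k-a_{k+1})$. Let $\phi$ be the continuous function on $[0,a_1]$ with $\phi(0)=0$ and $\phi(a_k)=\sum_{j>k}a_j$ that is affine on each $[a_{k+1},a_k]$. Its slopes $a_{k+1}/(a_k-a_{k+1})$ are at least $\ell_1$. Take
\[
A_1=1,\qquad\XCal_1=[0,a_1],\qquad f_1(x)=x+\int_0^x\phi .
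\]
The problem lies in $\PCal(\ell)$, with $x^*=0$ and $\lambda^*=1$. Start from $\lambda^0=1+\sum_{j\geq1}a_j$. By induction $f_1'(a_k)=\lambda^{k-1}-a_k$, so $x_1^k=a_k$ and $\lambda^k=1+\phi(a_k)$. Thus $f(x^k)-f(x^*)\geq r^k=a_k$. Finally $k_na_{k_n}\geq2^{-n}/4$, so $k_na_{k_n}/\epsilon_{k_n}\geq2^n/4$.

(b) Let $s_i=s_j=0$ with $i<j$. Take $f_i=f_j=0$ on $\br$. Let $A_i,A_j\in\br^2$ be unit vectors spanning lines $U,V$ at an angle $\varphi$ with $\sin^2\varphi=1/k$. The origin is a KKT point. Start from $x^0=0$ and a unit vector $\lambda^0\perp V$, so that $D=1$. Put $\zeta^t:=\lambda^t+y_j^t$, and let $P$ denote orthogonal projection. Then \eqref{admm} gives $y_j^t=P_V\zeta^t$, $\lambda^t=P_{V^\perp}\zeta^t$ and
\[
\zeta^{t+1}=\lambda^t-P_U(\lambda^t-y_j^t)=(P_{U^\perp}P_{V^\perp}+P_UP_V)\zeta^t .
\]
This matrix is $\cos\varphi$ times a rotation through $\pm\varphi$. Therefore
\[
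R_k\geq\|\Delta\zeta^k\|^2=\sin^2\varphi\,\cos^{2(k-1)}\varphi=\frac1k\Big(1-\frac1k\Big)^{k-1}\geq\frac1{ek}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:con}

When all but one of the functions are strongly convex, the unmodified multi-block ADMM has squared residual $o(1/k^2)$, and its objective error and constraint violation are $o(1/k)$ without averaging. These rates are optimal, and they hold for every penalty below the convergence threshold $\gamma^*(s)$. Any future lower bound on $\gamma^*(s)$ will therefore extend them with no further analysis.

Three questions remain. We have bounded $\gamma^*(s)$ but have not given a formula for it when $N\geq3$. The endpoint $\gamma=\gamma^*(s)$ is not covered. Finally, the constant in \eqref{uniform} comes from a compactness argument, and we have not estimated its growth as $\gamma$ approaches $\gamma^*(s)$.

\end{document}
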